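# Finite sample complexity of telling two link functions apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two known distributions at Hellinger distance $H$ can be told apart with about $1/H^2$ observations. We prove the counterpart of this rule for the link function of a binary regression with Gaussian covariates, when the direction of the $p$-dimensional coefficient vector is unknown. For any two monotone links with signal bounded away from zero, the sample complexity equals $\inf_\theta\{N(\theta)+1/\delta^2(\theta)\}$ up to constant factors. Here $N(\theta)$ is an explicit cost of estimating the direction up to an angle $\theta$, and $\delta(\theta)$ is the Hellinger distance between the two models seen along a direction that is off by $\theta$. We need no smoothness, no moments and no relation between dimension and noise level, and we lose no logarithms.

The lower bound rests on an inequality for arbitrary mixtures of i.i.d. laws, which reduces $n$ observations to one. As an example, distinguishing logistic noise of level $\sigma\le1$ from the closest probit model takes $\min\{p^{3/4}/\sigma^2,\ p^{7/8}/\sigma\}$ observations. For large $p$, the data are still linearly separable at that sample size.

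## 1 Introduction

Let $x$ be standard Gaussian in $\mathbb R^p$, $p\ge2$, and let the label $y\in\{-1,1\}$ satisfy
$$\mathbb P[y=1\mid x]=F(x^T\beta),\qquad \beta\in S^{p-1}.$$
The *link* $F:\mathbb R\to[0,1]$ is any nondecreasing function, and $P_{F,\beta}$ denotes the law of $(x,y)$. Equivalently, $y=\mathrm{sign}(x^T\beta-\eta)$ for an independent noise $\eta\in[-\infty,\infty]$ with distribution function $F$. Since $\beta$ has unit length, the intercept, the signal-to-noise ratio and the shape of the noise are all part of $F$.

Our only further assumption is that the signal does not vanish. We fix $a_0>0$ and let $\mathcal F$ be the set of links with
$$a(F):=\mathbb E[y\,x^T\beta]\ge a_0 .$$
For instance, $\mathbb E\eta^2\le1$ gives $a(F)\ge0.48$. The noise may be arbitrarily small, heavy-tailed or discrete.

Kuchelmeister and van de Geer (2023) apply logistic regression to probit data with noise level $\sigma\lesssim1$. Although the link is wrong, they recover $\beta$ at the rate $\sqrt{\sigma p/n}+p/n$, up to logarithms. We ask what the data reveal about the link when the direction is available only to such a precision.

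For $F_0,F_1\in\mathcal F$, let $n^*(F_0,F_1)$ be the smallest number of independent observations for which some test of $F_0$ against $F_1$ has both error probabilities at most $1/4$, for every $\beta$. We determine $n^*(F_0,F_1)$ for every pair and every dimension.

### 1.1 Problems caused by the unknown direction

#### 1.1.1 The index is blurred

If a unit vector $b$ is at angle $\theta$ from $\beta$, then $z=x^Tb$ satisfies
$$\mathbb P[y=1\mid z]=\mathbb E_w F(z\cos\theta+w\sin\theta),\qquad w\sim\mathcal N(0,1).$$
We write $Q_{F,\theta}$ for this law of $(z,y)$. A procedure that first estimates $\beta$ therefore sees $F$ through a Gaussian convolution. When the noise is small, the convolution is wider than the noise itself. It is not evident that such procedures are optimal, since they discard $p-1$ coordinates of each new observation. They also do not know $\theta$, and the blur looks exactly like additional probit noise.

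#### 1.1.2 Both hypotheses are mixtures

A lower bound has to compare the laws $\bar P_j^n:=\int P_{F_j,\beta}^{\otimes n}\,d\beta$, with $\beta$ uniform on the sphere. The usual second moment method compares one mixture with a product law. Here both mixtures carry a strong signal. If $n\gg p$, both are far from the law with uninformative labels, and the posterior of $\beta$ has no closed form.

### 1.2 Related results

Discriminating between logit and probit is a classical problem in fixed dimension (Chambers and Cox, 1967). With Gaussian covariates, the estimation of the direction is well understood for these two links (Kuchelmeister and van de Geer, 2023; Hsu and Mazumdar, 2024; Chardon et al., 2024).

Chen and Mazumdar (2026) find the optimal rate for the scale of a logistic link when $n\gtrsim p/\sigma$. Their lower bound holds with $\beta$ revealed, so the dimension plays no role in it. Moment estimators of the signal strength work with fewer observations (Kong and Valiant, 2018; Chen et al., 2024). The lower bounds of order about $\sqrt p$ in Kong and Valiant (2018) and Balcan et al. (2012) compare a signal with pure noise.

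Closest to our viewpoint are Sawaya et al. (2024). For $n$ proportional to $p$, they treat the estimated index as a covariate with Gaussian error and estimate the link by deconvolution. The lower bound they refer to (Fan and Truong, 1993) concerns the scalar errors-in-variables model, and does not constrain procedures that use the full data. Theorem 2.1.2 provides such a constraint. We know of no published characterization that covers all pairs of links.

### 1.3 Outline

Section 2 states the results and explains the proofs. Section 3 relates Hellinger distances to angles. Section 4 bounds the distance between the two mixtures, and Section 5 converts the data into a sample from the scalar model. Section 6 assembles the main theorems. Appendix A contains the scalar computations for two examples.

### 1.4 Notation

- $f\lesssim g$ means $f\le Cg$, where $C$ depends only on $a_0$ unless stated otherwise. We write $f\sim g$ if also $g\lesssim f$.
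- $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. By default, $z$ and $w$ are independent standard Gaussians.
- For an angle $\theta$, we put $\rho:=\cos\theta$ and $s:=\sin\theta$. We also put $0/0:=0$.
- $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $h^2(a,b)$ is this quantity for two Bernoulli laws. We use the elementary inequalities
$$P\psi\le2Q\psi+4H^2(P,Q)\quad\text{if }0\le\psi\le2,\tag{1}$$
$$(P\psi-Q\psi)^2\le2H^2(P,Q)\,(P\psi^2+Q\psi^2).\tag{2}$$
- The *modulus* of a link is
$$\omega_F(d):=d^2+\mathbb E D_F(z,d),\qquad D_F(u,d):=h^2\big(F(u+d),F(u-d)\big).$$
- For a pair of links, $\omega:=\omega_{F_0}+\omega_{F_1}$ and
$$N(\theta):=\frac{p\cos^2\theta}{\omega(\theta)},\qquad \delta(\theta):=H(Q_{F_0,\theta},Q_{F_1,\theta}).$$

## 2 Main results

### 2.1 Two links

#### 2.1.1 Statement of the result

**Theorem 2.1.1.** *For all $p\ge2$ and all $F_0,F_1\in\mathcal F$,*
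$$n^*(F_0,F_1)\sim\inf_{0<\theta<\pi/2}\left\{N(\theta)+\frac1{\delta^2(\theta)}\right\}.$$

The first term pays for finding the direction up to the angle $\theta$, and the second for a scalar test along that direction. Up to constants, no procedure does better than performing these two steps on separate observations.

For logit and probit links of noise level $\sigma\le1$, one has $\omega(\theta)\sim\theta^2/(\sigma+\theta)$. For $n\ge p$, the equation $N(\theta)=n$ then gives $\theta\sim\sqrt{\sigma p/n}+p/n$. So the rate of Kuchelmeister and van de Geer, without its logarithms, is also the resolution at which the link can be seen.

The lower bound follows from an inequality that holds at every angle and sample size.

**Theorem 2.1.2.** *For all $p\ge2$, $n\ge1$, $F_0,F_1\in\mathcal F$ and $0<\theta<\pi/2$,*
$$\mathrm{TV}^2(\bar P_0^n,\bar P_1^n)\lesssim n\,\delta^2(\theta)+\frac n{N(\theta)}.$$

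Hence two-point lower bounds for the scalar model $Q_{F,\theta}$ carry over to dimension $p$ whenever $n/N(\theta)$ is a small constant. This applies to any functional of the link.

#### 2.1.2 Idea of the proof

For the lower bound, Lemma 4.1.1 replaces the whole sample by one new observation, whose direction is drawn from a posterior. The same posterior serves both links, and it does not have to be computed.

We only need that about $p/10$ independent draws from the posterior are in general position, each at distance of order $\theta$ from the span of the others. For a new covariate $x$, the indices along two of these draws then contain independent Gaussian components of size $\theta$. This produces the blur. The remaining draws estimate the denominator in the Hellinger distance. That estimate fails when one draw dominates all others, and the Gaussian Poincaré inequality bounds the resulting error without a logarithm.

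For the upper bound, we estimate the direction three times. By rotational invariance the three errors are nearly orthogonal, so the angles between the estimates reveal their angles to $\beta$. Their accuracy contributes an error $1/N(\theta)$ in squared Hellinger distance, which is the same term as in Theorem 2.1.2.

### 2.2 Two convex classes of links

For $0<\sigma\le1\le A$, let $\mathcal F_{\sigma,A}$ consist of the links $F\in\mathcal F$ with $\mathbb E|\eta|\le\sigma$ and $\omega_F(d)\le Ad^2/\sigma$ for all $d$. The second condition holds for $F=G(\cdot/\sigma)$ if $G$ is absolutely continuous with $\int G'^2/(G(1-G))\le A-1$. We define $n^*$ for two sets of links by requiring the error bounds for all their members.

**Theorem 2.2.1.** *If $\mathcal C_0,\mathcal C_1\subset\mathcal F_{\sigma,A}$ are convex, then, with constants depending only on $a_0$ and $A$,*
$$n^*(\mathcal C_0,\mathcal C_1)\sim\sup_{F_0\in\mathcal C_0,\ F_1\in\mathcal C_1}n^*(F_0,F_1).$$

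With a known direction, this is the classical principle of the hardest pair. With an unknown direction the hypotheses are no longer convex, but the principle survives.

### 2.3 Two consequences

Here we take $a_0=1/5$. Let $L_\sigma$ and $G_\sigma$ be the links of centred logistic and Gaussian noise with standard deviation $\sigma$.

**Corollary 2.3.1.** *For all $p\ge2$ and $0<\sigma\le1$,*
$$\sup_{0<\sigma'\le1}n^*(G_{\sigma'},L_\sigma)\sim\min\left\{\frac{p^{3/4}}{\sigma^2},\ \frac{p^{7/8}}\sigma\right\}.$$

Logistic data are linearly separable with high probability when $n\ll p/\sigma$ (Chardon et al., 2024, Theorem 2). For large $p$, logit and probit can therefore be told apart long before the maximum likelihood estimator exists.

The second example has irregular links. It gives the cost of checking a margin condition (Mammen and Tsybakov, 1999) down to a distance $r$ from the decision boundary.

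**Corollary 2.3.2.** *Let $0\le\alpha<1/2$ and $0<r\le1$. Let $F_0(u)=\frac12+\frac14\mathrm{sign}(u)(|u|\wedge1)^\alpha$. Let $F_1$ equal $1/2$ on $[-r,r]$ and $F_0$ elsewhere. With constants depending only on $\alpha$,*
$$n^*(F_0,F_1)\sim\min\left\{\frac{p^{1/2}}{r^{2+\alpha}},\ \frac{p^{3/(4+2\alpha)}}{r^{1+2\alpha}}\right\}.$$

**Remark 2.3.1.** A known covariance matrix can be removed by whitening. We do not treat unknown covariances, non-Gaussian covariates or signals $a(F)\to0$. For irregular links, our test uses a direction estimator that need not be computationally efficient.

## 3 Geometry of the model

### 3.1 The modulus

Since $F$ is monotone, $D_F(u,d)$ is nondecreasing in $d$. Moreover $D_F\le2$, and $h^2(a,b)\le2|a-b|$ gives
$$\int D_F(u,d)\,du\le4d.\tag{3}$$
The modulus is continuous and increasing, and $\omega_F(d)\lesssim d$ for $d\le\pi$.

**Lemma 3.1.1.** *For $k\ge1$ and $d>0$, we have $k\,\omega_F(d)\lesssim\omega_F(kd)\lesssim k^2\omega_F(d)$.*

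*Proof.* By monotonicity it suffices to treat integers $k$. If $kd\ge1$, the upper bound follows from $D_F\le2$ and the lower bound from (3).

Let $kd<1$ and $t_j:=(2j-k-1)d$ for $j=1,\dots,k$. Splitting $[u-kd,u+kd]$ into $k$ equal intervals and using that $F$ is monotone,
$$\sum_jD_F(u+t_j,d)\le D_F(u,kd)\le k\sum_jD_F(u+t_j,d).$$
For $|u|\le1/(kd)$ we have $\phi(u\pm t_j)\sim\phi(u)$. So the right inequality gives
$$\mathbb ED_F(z,kd)\lesssim k^2\,\mathbb ED_F(z,d)+\mathbb P[|z|>1/(kd)]\le k^2\omega_F(d).$$
The left inequality and (3) give
$$k\,\mathbb ED_F(z,d)\lesssim\mathbb ED_F(z,kd)+kd\,\phi\big(1/(kd)\big)\le\omega_F(kd).\qquad∎$$

For $c\in[1/2,1]$, the density of $cz$ is at most $2\phi$. Therefore, for all $t\ge0$,
$$\mathbb ED_F(cz,t\theta)\lesssim(1+t^2)\,\omega_F(\theta).\tag{4}$$

**Lemma 3.1.2.** *If $F\in\mathcal F$ and $\beta,\beta'$ form the angle $\theta\in[0,\pi]$, then $H^2(P_{F,\beta},P_{F,\beta'})\sim\omega_F(\theta)$.*

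*Proof.* Write $H$ for the distance. We have $\mathbb E[yx]=a(F)\beta$, so (2) with $\psi=yx^T(\beta-\beta')$ gives $a_0\|\beta-\beta'\|_2\le2H$. Thus $\theta^2\lesssim H^2$, which settles the case $\theta\ge\pi/2$.

For $\theta<\pi/2$, put $c=\cos(\theta/2)$. The two indices can be written as $cz\pm w\sin(\theta/2)$, so
$$H^2=\mathbb ED_F\big(cz,|w|\sin(\theta/2)\big).$$
The upper bound follows from (4). Restricting to $|w|\ge3$ gives $\mathbb ED_F(cz,\theta)\lesssim H^2$. By (1), we also have $\mathbb ED_F(z,\theta)\lesssim\mathbb ED_F(cz,\theta)+\theta^2$. ∎

The laws $Q_{F,0}$ and $Q_{F,\theta}$ are the images of $P_{F,b}$ and $P_{F,\beta}$ under $(x,y)\mapsto(x^Tb,y)$. The lemma and the triangle inequality thus give
$$\delta^2(0)\lesssim\delta^2(\theta)+\omega(\theta).\tag{5}$$

### 3.2 Changing the angle

Adding independent Gaussian noise to $z$ and rescaling increases the angle. Hence $\delta$ is nonincreasing on $[0,\pi/2]$. The next lemma quantifies the effect of a small change, and shows that $\delta$ is continuous on $(0,\pi/2]$.

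**Lemma 3.2.1.** *If $\theta,\theta'\in(0,\pi/2]$ and $|\cos\theta'-\rho|\le s^2/4$, then*
$$H^2(Q_{F,\theta},Q_{F,\theta'})\lesssim\omega_F(\theta)\,(\cos\theta'-\rho)^2/s^4 .$$

*Proof.* Put $u=\rho z+sw$. Given $z$, the score of $u$ with respect to $\theta$ is $\ell=(w^2-1)\cot\theta-zw$, and $\mathbb E[\ell\mid z]=0$. The Fisher information of $\theta\mapsto Q_{F,\theta}$ is
$$I(\theta)=\sum_{q\in\{F,1-F\}}\mathbb E\,\frac{\mathbb E[q(u)\ell\mid z]^2}{\mathbb E[q(u)\mid z]}.$$
We claim that $I(\theta)\lesssim\omega_F(\theta)/\theta^2$. For $\theta\ge\pi/4$, this follows from $I(\theta)\le\mathbb E\ell^2\lesssim1$.

For $\theta<\pi/4$, put $g=\sqrt{q(u)}$ and $g_0=\sqrt{q(\rho z)}$. Monotonicity gives $g_0^2\le2\mathbb E[g^2\mid z]$. Hence
$$\mathbb E[g^2\ell\mid z]^2=\mathbb E[(g+g_0)(g-g_0)\ell\mid z]^2\le6\,\mathbb E[g^2\mid z]\;\mathbb E[(g-g_0)^2\ell^2\mid z].$$
By (4) and $D_F\le2$,
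$$I(\theta)\le6\,\mathbb E[D_F(\rho z,\theta|w|)\ell^2]\lesssim\omega_F(\theta)/\theta^2+1\lesssim\omega_F(\theta)/\theta^2 .$$

Between $\theta$ and $\theta'$, the squared sine stays in $[s^2/2,3s^2/2]$. So all intermediate angles are comparable to $\theta$, and $|\theta'-\theta|\lesssim|\cos\theta'-\rho|/s$. The Hellinger distance is at most $\frac12|\int_\theta^{\theta'}\sqrt I|$, and Lemma 3.1.1 gives the result. ∎

## 4 The distance between two mixtures

### 4.1 From $n$ observations to one

In this subsection the model is arbitrary. Let $\beta$ have any prior $\Pi$, and let $P_{0,\beta},P_{1,\beta}$ have densities $f_{0,\beta},f_{1,\beta}$. Put $\bar P_j^n=\int P_{j,\beta}^{\otimes n}d\Pi$.

For $t\in(0,1)$, draw $\beta$ from $\Pi$, and then $Z_1,\dots,Z_{2n}$ independently from $f_{t,\beta}:=(1-t)f_{0,\beta}+tf_{1,\beta}$. Let $\mathcal G$ be any $\sigma$-field containing $Z_1,\dots,Z_{2n-1}$ that is independent of $Z_{2n}$ given $\beta$. Write $\langle\cdot\rangle$ for the average over the posterior of $\beta$ given $\mathcal G$, and define
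$$\mathcal H_t:=\mathbb E\,H^2\big(\langle P_{0,\beta}\rangle,\langle P_{1,\beta}\rangle\big).$$

**Lemma 4.1.1.** $\ \mathrm{TV}^2(\bar P_0^n,\bar P_1^n)\le\pi^2\,n\,\sup_{0<t<1}\mathcal H_t$.

The Hellinger chain rule (Jayram, 2009) also reduces to single observations, but it involves two different posteriors. Our proof uses Hoeffding's (1961) reverse martingale. It is related in spirit to the variance drop argument of Artstein et al. (2004).

*Proof.* Let $\psi(Z_1,\dots,Z_n)$ take values in $[0,1]$, and let $\mu(t)$ be its mean. For $m\ge n$, let $U_m$ be the average of $\psi$ over all ordered $n$-tuples of distinct indices from $\{1,\dots,m\}$. Then $\mu(t)=\mathbb EU_m$.

By exchangeability, $U_m$ is the conditional mean of $U_{m-1}$ given the unordered sample $Z_1,\dots,Z_m$. Therefore
$$\sum_{m=n+1}^{2n}\mathbb E(U_m-U_{m-1})^2=\operatorname{Var}U_n-\operatorname{Var}U_{2n}\le\tfrac14 .$$
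Choose an $m$ whose term is at most $1/(4n)$.

Let $\ell_i=((f_{1,\beta}-f_{0,\beta})/f_{t,\beta})(Z_i)$. This variable is bounded, and it is centred given $\beta$ and the other observations. Differentiating $\mu(t)=\mathbb EU_m$ and using symmetry,
$$\mu'(t)=m\,\mathbb E[U_m\ell_m]=m\,\mathbb E[(U_m-U_{m-1})\ell_m].$$
The increment is a function of the data. By Cauchy–Schwarz, exchangeability and Jensen's inequality,
$$\mu'(t)^2\le n\,\mathbb E\big(\mathbb E[\ell_{2n}\mid\mathcal G,Z_{2n}]^2\big)=n\,\mathbb E\int\frac{(\langle f_{1,\beta}\rangle-\langle f_{0,\beta}\rangle)^2}{\langle f_{t,\beta}\rangle}\le\frac{n\,\mathcal H_t}{t(1-t)}.$$
The last step uses $t(1-t)(\sqrt a+\sqrt b)^2\le(1-t)a+tb$. Finally, $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

We return to binary regression with the uniform prior. The observations now have the link $F_t=(1-t)F_0+tF_1$, and $\omega_{F_t}\le\omega$ by convexity of $h^2$. For a new covariate $x$,
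$$\mathcal H_t=\mathbb E\,h^2\big(\langle F_0(x^T\beta)\rangle,\langle F_1(x^T\beta)\rangle\big).$$
For the rest of this section, assume $p\ge p_0$ and $n\le c_0N(\theta)$, where $p_0$ is a large constant and $c_0$ a small one.

### 4.2 The large angle case

**Proposition 4.2.1.** *If $s\ge1/4$, then $\mathcal G$ can be chosen so that $\mathcal H_t\lesssim\delta^2(\theta)+1/N(\theta)$.*

*Proof.* Here $N(\theta)\sim p\rho^2$, so $k:=2n-1\le p\rho^2/2$. Let $\mathcal G$ be generated by $(x_i,y_i,x_i^T\beta)_{i\le k}$. It determines the projection of $\beta$ onto $V=\mathrm{span}(x_1,\dots,x_k)$, whose length we call $R$. Under the posterior, the rest of $\beta$ is uniform on a sphere in $V^\perp$, a space of dimension $d=p-k\ge p/2$.

Condition on $\mathcal G$. We have $x^T\beta=Rz+\sqrt{1-R^2}\,w$, where $z$ is the coordinate of $x$ along the known projection. The posterior averages $\langle F_j(x^T\beta)\rangle$ depend on $x$ only through $z$ and the squared length $\chi$ of its projection onto $V^\perp$. So we must compare the two laws of $(z,\chi,y)$.

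Now $\chi=w^2+\chi'$, where $\chi'$ is an independent $\chi^2_{d-1}$ variable. Its Fisher information for location is $1/(2(d-5))$. Hence the laws of $(w,\chi)$ and $(w,\chi')$ are at squared Hellinger distance at most $3/(8(d-5))\lesssim1/p$. With $\chi'$ in place of $\chi$, the distance between the two hypotheses is $\delta(\arccos R)$. Since $\delta$ is nonincreasing,
$$\mathcal H_t\lesssim\delta^2(\theta)+\mathbb P[R>\rho]+1/p .$$
The variable $R^2$ has a Beta law with mean $k/p\le\rho^2/2$ and variance at most $2k/p^2$. Chebyshev's inequality gives $\mathbb P[R>\rho]\le4/(p\rho^2)$. ∎

### 4.3 The small angle case

Let $s<1/4$ and $c:=\sqrt{1-4s^2}$. We generate the uniform direction as
$$\beta=c\,b+2s\,v,$$
where $b$ is uniform on $S^{p-1}$ and $v$ is a uniform unit vector in $b^\perp$. Let $\mathcal G$ be generated by $b$ and the first $2n-1$ observations.

Put $K:=\lfloor p/10\rfloor\ge4$, and let $v^1,\dots,v^K$ be independent draws from the posterior of $v$. Such draws are called *replicas*. Replacing one of them by the true $v$ does not change the joint law, a standard device in Bayesian inference (see Barbier et al., 2019).

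#### 4.3.1 The replicas are in general position

Let $\mathcal E$ be the event that each replica has squared distance at least $1/2$ from the span of the others.

**Lemma 4.3.1.** $\ \mathbb P[\mathcal E^c]\lesssim1/p$.

*Proof.* We compare the data with a reference law under which the labels ignore $v$. Put $q_1=F_t$ and $q_{-1}=1-F_t$. Given $z=x^Tb$, write $\|\cdot\|_k$ for the $L^k$ norm in $w$, and set
$$m_y(z):=\|q_y(cz+2sw)\|_2,\qquad M(z):=m_1(z)+m_{-1}(z)\in[1,2].$$
Under the reference law, the label $y$ has probability $m_y(z)/M(z)$. Given $(b,v)$, the likelihood ratio of one observation then has second moment $\mathbb EM^2\le1+3\,\mathbb E(M-1)$.

To bound this, let $g=\sqrt{q_y(cz+2sw)}$, let $\bar g$ be its mean in $w$, and put $e=g-\bar g$. Expanding the fourth power and using $4\bar ge^3\le2\bar g^2e^2+2e^4$,
$$\|g\|_4^4\le\bar g^4+8\bar g^2\|e\|_2^2+3\|e\|_4^4\le(\bar g^2+4\|e\|_4^2)^2 .$$
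With $g_0=\sqrt{q_y(cz)}$, we have $\|e\|_4\le2\|g-g_0\|_4$. Therefore
$$m_y(z)-\|g\|_2^2\le16\|(g-g_0)^2\|_2\le16\sum_{j\ge1}\mathbb P[|w|\ge j-1]^{1/2}\,D_{F_t}(cz,2j\theta).$$
Summing over $y$ and applying (4) gives $\mathbb E(M-1)\lesssim\omega(\theta)$. So the likelihood ratio of all $2n-1$ observations has second moment at most $e^{Cn\omega(\theta)}\le e^{Cc_0p}$.

Replace $v^1$ by the true $v$. The span $V$ of $v^2,\dots,v^K$ is a randomized function of $b$ and the data. If we apply the same function under the reference law, $v$ and $V$ are independent given $b$. The length of the projection of $v$ onto $V$ then has mean at most $\sqrt{K/(p-1)}\le1/2$. By concentration on the sphere, it exceeds $1/\sqrt2$ with probability at most $e^{-c_1p}$, for an absolute $c_1>0$.

Cauchy–Schwarz and a union bound give $\mathbb P[\mathcal E^c]\le Ke^{(Cc_0-c_1)p/2}$. This is $\lesssim1/p$ when $c_0$ is small. ∎

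#### 4.3.2 A dominating replica

For a new covariate $x$, put
$$z=x^Tb,\qquad w^l=x^Tv^l,\qquad u^l=cz+2sw^l.$$
Note that $z$ is independent of $(w^l)_l$. Let $w^\sharp$ be the second largest of $w^2,\dots,w^K$, and let $u^\sharp=cz+2sw^\sharp$. Finally, define
$$q:=F_0+F_1,\qquad B:=2/a_0\ge2,\qquad \mathcal A:=\{q(u^1)>B\,q(u^\sharp)\}.$$

**Lemma 4.3.2.** $\ \mathbb E[q(u^1)1_{\mathcal A}]\lesssim\omega(\theta)/K$.

*Proof.* Let $f=(w^1-w^\sharp)_+$. We first show that
$$\mathbb E\big[1\{f>0\}\big(1+f^2+(w^\sharp)_-^2\big)\big]\lesssim1/K.\tag{6}$$
The event $f>0$ says that at most one other $w^l$ is at least $w^1$. At most two indices can have this property, so $\mathbb P[f>0]\le2/K$ by exchangeability. On this event, $(w^\sharp)_-^2\le(K-2)^{-1}\sum_l(w^l)^2$. This bound is symmetric in the replicas and has mean at most $2$, so the same argument handles the last term of (6).

For the middle term, condition on $b$ and the replicas. Then $f$ is a $2$-Lipschitz function of $x$, whose gradient vanishes almost everywhere on $\{f=0\}$. Since $K\ge4$, the values $f(x)$ and $f(-x)$ cannot both be positive. Thus $\mathbb P_x[f>0]\le1/2$, and the Gaussian Poincaré inequality gives
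$$\mathbb E_xf^2\le2\operatorname{Var}_xf\le8\,\mathbb P_x[f>0].$$
This proves (6).

Define $u_0>0$ by $\phi(u_0)=a_0/4$. For $F\in\mathcal F$,
$$a_0/2\le\mathbb E[zF(z)]\le\phi(0)F(u_0)+\phi(u_0),$$
so $q(u_0)\ge a_0$. On $\mathcal A$ we have $q(u^\sharp)<a_0$, and hence $u^\sharp<u_0$. We also have $f>0$ and
$$q(u^1)\le12\Big(\sqrt{q(u^1)}-\sqrt{q(u^\sharp)}\Big)^2\le12\sum_{j=0,1}D_{F_j}(u^\sharp,2\theta f).$$

Given $(w^l)_l$, the density of $u^\sharp$ is at most $2\phi(\cdot-\tau)$, where $\tau=2sw^\sharp$. If $\tau\ge0$, then $\phi(u-\tau)\le e^{u_0^2/2}\phi(u)$ for $u<u_0$. If $\tau<0$, we use (1) and $H^2(\mathcal N(\tau,1),\mathcal N(0,1))\le\tau^2/4$. In both cases,
$$\mathbb E[q(u^1)1_{\mathcal A}\mid(w^l)_l]\lesssim1\{f>0\}\big(\omega(2\theta f)+\theta^2(w^\sharp)_-^2\big).$$
Lemma 3.1.1 and (6) now give the claim. ∎

#### 4.3.3 Extracting the blur

**Proposition 4.3.1.** *If $s<1/4$, then $\mathcal H_t\lesssim\delta^2(\theta)+1/N(\theta)$.*

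*Proof.* Let $\Delta=F_1-F_0$, so that $|\Delta|\le q$. Inside $\langle\cdot\rangle$, functions are evaluated at $x^T\beta$. The label $1$ contributes at most
$$J:=\mathbb E\,\frac{\langle\Delta\rangle^2}{\langle q\rangle}$$
to $\mathcal H_t$. The other label is handled by replacing $F_j(u)$ with $1-F_j(-u)$ and $x$ with $-x$. So it suffices to bound $J$.

*Step 1: replacing the denominator.* Let $S=\sum_{l=3}^Kq(u^l)$, and define the truncated functions
$$\bar q=q\,1\{q\le BS\},\qquad\bar\Delta=\Delta\,1\{q\le BS\}.$$
For every value of $S$,
$$\frac{\langle\Delta\rangle^2}{\langle q\rangle}\le2\frac{\langle\bar\Delta\rangle^2}{\langle q\rangle}+2\langle q-\bar q\rangle .$$
Given $\mathcal G$ and $x$, the left side is constant, and $S\le2K\langle q\rangle$ with probability at least $1/2$. Integrating over this event, and writing the posterior averages with the first two replicas,
$$J\le8K\,\mathbb E\,\frac{\bar\Delta(u^1)\bar\Delta(u^2)}S+4\,\mathbb E(q-\bar q)(u^1).\tag{7}$$
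Since $q(u^\sharp)\le S$, we also have
$$(q-\bar q)(u^1)\le q(u^1)1_{\mathcal A}.\tag{8}$$

*Step 2: splitting off two Gaussians.* Given $b$ and the replicas, $(u^l)_l$ is a centred Gaussian vector with unit variances. Call its covariance matrix $\Gamma$. On $\mathcal E$, every $\lambda\in\mathbb R^K$ satisfies $\|\sum_l\lambda_lv^l\|_2^2\ge(\lambda_1^2+\lambda_2^2)/4$. With $\varsigma:=s\,1_{\mathcal E}$, it follows that
$$\Gamma\succeq\varsigma^2(e_1e_1^T+e_2e_2^T).$$
We may therefore write $u^j=\tilde u^j+\varsigma\xi^j$ for $j=1,2$. Here $(\tilde u^1,\tilde u^2,u^3,\dots,u^K)$ is conditionally Gaussian. The variables $\xi^1,\xi^2$ are independent standard Gaussians, independent of this vector and of the replicas.

Let $T$ denote convolution with $\mathcal N(0,\varsigma^2)$. We integrate out $\xi^1,\xi^2$, and apply the inequality between arithmetic and geometric means with weights $T\bar q$. By symmetry between the first two replicas, and after restoring $\xi^2$,
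$$\mathbb E\,\frac{\bar\Delta(u^1)\bar\Delta(u^2)}S=\mathbb E\,\frac{T\bar\Delta(\tilde u^1)\,T\bar\Delta(\tilde u^2)}S\le\mathbb E\left[\frac{(T\bar\Delta)^2}{T\bar q}(\tilde u^1)\;\frac{\bar q(u^2)}S\right].\tag{9}$$

*Step 3: removing the truncation.* We have
$$\frac{(T\bar\Delta)^2}{T\bar q}\le4\frac{(T\Delta)^2}{Tq}+2\,T(q-\bar q).\tag{10}$$
Indeed, if $T\bar q\le T(q-\bar q)$, the left side is at most $T\bar q$. Otherwise $T\bar q\ge Tq/2$, and we use $|T\bar\Delta|\le|T\Delta|+T(q-\bar q)$.

For $l\ge2$, let $W_l=q(u^l)/\sum_{k\ge2}q(u^k)$. Then $\sum_{l\ge2}W_l\le1$ and $\bar q(u^2)/S\le(1+B)W_2$. Insert (10) into (9), restore $\xi^1$ in the second term, and apply (8). This gives
$$\mathbb E\,\frac{\bar\Delta(u^1)\bar\Delta(u^2)}S\lesssim\mathbb E\left[\frac{(T\Delta)^2}{Tq}(\tilde u^1)\,W_2\right]+\mathbb E[q(u^1)1_{\mathcal A}W_2].$$

The vector $(\tilde u^1,u^2,\dots,u^K)$ has conditional covariance $\Gamma-\varsigma^2e_1e_1^T$. So its joint law with $\varsigma$ is symmetric in the indices $2,\dots,K$. The event $\mathcal A$ is symmetric in these indices too. In both expectations we may thus average over them, which replaces $W_2$ by a number at most $1/(K-1)$. Together with (7) and (8),
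$$J\lesssim\mathbb E\,\frac{(T\Delta)^2}{Tq}(\tilde u^1)+\mathbb E[q(u^1)1_{\mathcal A}].$$

*Step 4: conclusion.* On $\mathcal E$, the variable $\tilde u^1$ is conditionally $\mathcal N(0,\rho^2)$, and $TF_j(\rho z)$ is the regression function of $Q_{F_j,\theta}$. Off $\mathcal E$, the same holds with the angle $0$. So the first term is at most $2\delta^2(\theta)+2\,\mathbb P[\mathcal E^c]\,\delta^2(0)$. By (5) and Lemmas 4.3.1 and 4.3.2,
$$J\lesssim\delta^2(\theta)+\omega(\theta)/p\le\delta^2(\theta)+1/N(\theta).\qquad∎$$

## 5 Reduction to the scalar model

We use two classical results of Le Cam (1986, Chapter 16) and Birgé (1983). Both concern $m$ i.i.d. observations from a dominated family.

**(T)** If two convex sets of laws are at Hellinger distance at least $d$, some test between them has both error probabilities at most $e^{-md^2/2}$.

**(E)** Suppose that for every $r>0$, each Hellinger ball of radius $2r$ in the family is covered by $e^D$ balls of radius $r$, where $D\ge1$. Then some estimator $\hat P$ with values in the family satisfies $\mathbb EH^2(\hat P,P)\le CD/m$ for all $P$ in the family, with $C$ absolute.

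### 5.1 Estimating the direction

Put $N_\sigma(\theta):=p\rho^2(\sigma+\theta)/\theta^2$. Call an estimator $\hat b\in S^{p-1}$ *$\theta$-accurate for $F$* if, for every $\beta$, its angle to $\beta$ is at most $\theta$ with probability at least $0.99$ under $P_{F,\beta}$.

**Lemma 5.1.1.** *Let $0<\theta<\pi/2$.*

*(a) For each $F\in\mathcal F$, some estimator using $m\lesssim1+p\rho^2/\omega_F(\theta)$ observations is $\theta$-accurate for $F$.*

*(b) For $\sigma\le1$, a single estimator using $m\lesssim1+N_\sigma(\theta)$ observations is $\theta$-accurate for all $F\in\mathcal F$ with $\mathbb E|\eta|\le\sigma$.*

*Proof.* For $\theta\ge\pi/4$, both bounds are of order $1+p\rho^2$. We normalize $m^{-1}\sum y_ix_i$, as in Servedio (1999). Its component along $\beta$ has mean at least $a_0$ and variance at most $1/m$. Its orthogonal component has mean squared length at most $p/m$. The claim follows from the inequalities of Chebyshev and Markov. From now on, let $\theta<\pi/4$.

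(a) By Lemma 3.1.2, a Hellinger ball of radius $2r$ in $\{P_{F,\beta}\}_\beta$ lies in a cap of angle $d$ with $\omega_F(d)\lesssim r^2$. This cap is covered by $(Ck)^p$ caps of angle $d/k$. By Lemmas 3.1.1 and 3.1.2, these have Hellinger radius at most $r$ if $k$ is a large constant. So (E) and Lemma 3.1.2 give an estimator whose angle $\Theta$ to $\beta$ satisfies $\mathbb E\,\omega_F(\Theta)\lesssim p/m$. Markov's inequality gives (a).

(b) We use a perceptron-type step, as in Jacques et al. (2013). Given a unit vector $b_j$ at angle $\Theta_j$ from $\beta$, take $2^j$ new observations. Let $b_{j+1}$ be the direction of
$$\sqrt{2/\pi}\;b_j+2^{-j}\sum_i\big(y_i-\mathrm{sign}(x_i^Tb_j)\big)x_i .$$
This vector has conditional mean $a(F)\beta$. Moreover,
$$\mathbb E\|x\|_2^2\,1\{y\ne\mathrm{sign}(x^T\beta)\}\lesssim p\sigma,\qquad \mathbb E\|x\|_2^2\,1\{\mathrm{sign}(x^T\beta)\ne\mathrm{sign}(x^Tb_j)\}=p\,\Theta_j/\pi .$$
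Hence $d_j^2:=\mathbb E\Theta_j^2$ satisfies $d_{j+1}^2\le Cp(\sigma+d_j)2^{-j}$.

Put $\varepsilon_j=\sqrt{\sigma p2^{-j}}+p2^{-j}$. If $d_j\le C'\varepsilon_j$, then $d_{j+1}^2\le4C(1+C')\varepsilon_{j+1}^2$. For large $C'$, induction from an arbitrary $b_0$ gives $d_j\le C'\varepsilon_j$ for all $j$. We stop when $C'\varepsilon_j\le\theta/10$. ∎

### 5.2 Measuring the angle with three estimates

The identity behind the next result is familiar from one-factor analysis, going back to Spearman (1904). Rotational invariance is used in a similar way by Zhao et al. (2022).

**Proposition 5.2.1.** *Let $p$ exceed a large constant and let $0<\theta<\pi/2$. Let $\hat b$ be any estimator using $m$ observations. There is a randomized procedure that reads $3m$ observations, and then either stops or converts each further observation into a pair $(z,y)$. Conditionally on its first stage, these pairs are i.i.d. with some law $Q'$. For all $F\in\mathcal F$ and all $\beta$:*

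*(a) With probability at least $0.99$, the procedure stops, or $Q'$ is within squared Hellinger distance $C\omega_F(\theta)/(p\rho^2)$ of $Q_{F,\theta}$ or of $Q_{F,\pi-\theta}$.*

*(b) If $\hat b$ is $\theta$-accurate for $F$, then with probability at least $0.96$ the procedure does not stop and $H^2(Q',Q_{F,\theta})\le C\omega_F(\theta)/(p\rho^2)$.*

*Proof.* Put $\kappa=\sqrt{600/p}$ and $\epsilon=\kappa s^2/\rho^2$, and let $\epsilon_0$ be a small absolute constant. We shall produce $Q'=Q_{F,\theta'}$ with
$$\big||\cos\theta'|-\rho\big|\le C\epsilon\rho\quad\text{and}\quad\big||\cos\theta'|-\rho\big|\le s^2/4.\tag{11}$$
Lemma 3.2.1, after reflecting $z$ if $\cos\theta'<0$, then gives the stated distance.

If $\epsilon>\epsilon_0$, we pair each label with an independent Gaussian $z$. Then $\cos\theta'=0$. Both parts of (11) hold, since $\rho\le\epsilon\rho/\epsilon_0$ and $\rho^2<\kappa/\epsilon_0$ is small for large $p$.

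Let $\epsilon\le\epsilon_0$. On each of three blocks of $m$ observations, rotate the covariates by an independent Haar orthogonal matrix, apply $\hat b$, and rotate back. This preserves $\theta$-accuracy. Under any link, the resulting estimates have the form
$$b_j=r_j\beta+\sqrt{1-r_j^2}\;v_j,$$
where the $v_j$ are independent uniform unit vectors in $\beta^\perp$. By Chebyshev's inequality, $|v_j^Tv_k|\le\kappa$ for all $j\ne k$ with probability at least $0.99$. We work on this event.

Let $c_{jk}=b_j^Tb_k$, and relabel so that $c_{23}$ is the smallest of the three. The procedure stops if $c_{23}<\rho^2-\kappa s^2=\rho^2(1-\epsilon)$. This cannot happen if all $r_j\ge\rho$. Otherwise it computes
$$\hat r=\sqrt{c_{12}c_{13}/c_{23}},\qquad\lambda=\min\{1,\rho/\hat r\}.$$
It outputs $z=\lambda x^Tb_1+\sqrt{1-\lambda^2}\,\xi$, with a new standard Gaussian $\xi$ for each observation. Then $Q'=Q_{F,\theta'}$ with $\cos\theta'=\lambda r_1$.

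To verify (11), note that $|c_{jk}-r_jr_k|\le\kappa(1-r_jr_k)$. If the procedure did not stop, it follows that
$$|c_{jk}-r_jr_k|\le\frac{\kappa}{1-\kappa}(1-c_{jk})\le2\kappa s^2\le3\epsilon\,c_{jk}.$$
Since $r_1^2=(r_1r_2)(r_1r_3)/(r_2r_3)$, we get $|r_1|=\hat r(1+O(\epsilon))$. Also $\hat r^2\ge c_{12}\ge\rho^2(1-\epsilon)$, so $\lambda\hat r=\rho(1+O(\epsilon))$. This is the first part of (11). The second part follows because $\epsilon\rho/s^2=\kappa/\rho\le\kappa+\epsilon$ is small.

This proves (a). For (b), all $r_j\ge\rho$ with probability at least $0.97$, and then $\cos\theta'>0$. ∎

## 6 Proofs of the main theorems

### 6.1 Proof of Theorem 2.1.2

If $n>c_0N(\theta)$, there is nothing to prove. If $p<p_0$, we reveal $\beta$. Then (5) gives
$$\mathrm{TV}^2(\bar P_0^n,\bar P_1^n)\le n\delta^2(0)\lesssim n\delta^2(\theta)+n\omega(\theta),$$
and $\omega(\theta)\le p_0/N(\theta)$. In the remaining case, combine Lemma 4.1.1 with Propositions 4.2.1 and 4.3.1. ∎

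A test with both errors at most $1/4$ forces $\mathrm{TV}\ge1/2$. So for every $\theta$,
$$n^*(F_0,F_1)\gtrsim\min\{N(\theta),\delta^{-2}(\theta)\}.\tag{12}$$

### 6.2 Proof of Theorem 2.1.1

If $F_0=F_1$ almost everywhere, both sides are infinite. Otherwise, $\delta(\theta)>0$ for small $\theta$ by (5). The function $N\delta^2$ is then continuous and nonincreasing on $(0,\pi/2]$, and it goes from $\infty$ to $0$.

Choose $\theta^*$ with $N(\theta^*)\delta^2(\theta^*)=1$. By monotonicity of $N$ and $\delta$, the infimum in the theorem lies between $N(\theta^*)$ and $2N(\theta^*)$. The lower bound is thus (12) at $\theta^*$.

For the upper bound, we may append independent Gaussian coordinates to $x$ until Proposition 5.2.1 applies. This changes the infimum by at most a constant factor. Choose $\theta\le\theta^*$ with $N(\theta)\delta^2(\theta)=C_0$. Here $C_0\ge1$ is so large that the squared distances in Proposition 5.2.1 are at most $\delta^2(\theta)/16$ for both links.

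By symmetry, assume $\omega_{F_0}(\theta)\ge\omega(\theta)/2$. Lemma 5.1.1(a) gives an estimator that is $\theta$-accurate for $F_0$ and uses $m\lesssim1+N(\theta)$ observations. We run Proposition 5.2.1 with this estimator. It need not be accurate for $F_1$.

If $g_0,g_1$ are monotone in the same direction, Chebyshev's association inequality gives $\mathbb Eg_0(z)g_1(-z)\le\mathbb Eg_0(z)g_1(z)$. Applied to the square roots of the label probabilities, this shows
$$H(Q_{F_0,\theta},Q_{F_1,\pi-\theta})\ge\delta(\theta).$$
Consider the Hellinger balls of radius $\delta(\theta)/4$ around $Q_{F_0,\theta}$, $Q_{F_1,\theta}$ and $Q_{F_1,\pi-\theta}$. They are convex, and the first is at distance at least $\delta(\theta)/2$ from the other two. By (T), with $\lceil40/\delta^2(\theta)\rceil$ pairs we can test the first against each of the others, with errors below $0.01$.

We decide for $F_0$ if the procedure does not stop and both tests select the first ball. Under $F_0$, the error is at most $0.06$ by Proposition 5.2.1(b). Under $F_1$, it is at most $0.02$ by part (a). Since $\delta^2\le2$, the number of observations is of order at most
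$$N(\theta)+\delta^{-2}(\theta)\lesssim\delta^{-2}(\theta)\le\delta^{-2}(\theta^*)=N(\theta^*).\qquad∎$$

### 6.3 Proof of Theorem 2.2.1

Only the upper bound needs proof. By Theorem 2.1.1, we may again assume that $p$ is large. Every $F\in\mathcal F_{\sigma,A}$ satisfies $\omega_F(\theta)\lesssim\theta^2/(\sigma+\theta)$. So $N(\theta)\gtrsim N_\sigma(\theta)$ for every pair.

Let $\delta_*(\theta)$ be the infimum of $\delta(\theta)$ over all pairs. It is nonincreasing, and it is continuous by Lemma 3.2.1. If $\delta_*$ vanishes identically, the supremum in the theorem is infinite by (12). Otherwise choose $\theta$ with $N_\sigma(\theta)\delta_*^2(\theta)=C_0$, a large constant. By (12), the supremum is at least of order $N_\sigma(\theta)$.

Run Proposition 5.2.1 with the estimator of Lemma 5.1.1(b). If the link lies in $\mathcal C_j$, then with probability at least $0.96$ we obtain a law $Q'$ within distance $\delta_*(\theta)/4$ of $\{Q_{F,\theta}:F\in\mathcal C_j\}$. These two neighbourhoods are convex, since $F\mapsto Q_{F,\theta}$ is affine and $H^2$ is jointly convex. They are at distance at least $\delta_*(\theta)/2$. So (T) gives a test that uses $\lesssim N_\sigma(\theta)$ observations in total. ∎

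### 6.4 Proofs of the consequences

*Proof of Corollary 2.3.1.* Choose $\theta$ with $\tan\theta=\sigma p^{1/8}$. Then $\sigma^2/s^2=\sigma^2+p^{-1/4}\le2$ and $\theta\ge\sigma/2$.

For $|u|\le\theta/2$, we have $L_\sigma(u+\theta)-L_\sigma(u-\theta)\gtrsim1$. With (3), this gives $\omega(\theta)\sim\theta$ for every $\sigma'$. Hence
$$N(\theta)\sim\frac{p\rho^2}s\sim p\min\{\cot\theta,\cot^2\theta\}=\min\left\{\frac{p^{7/8}}\sigma,\frac{p^{3/4}}{\sigma^2}\right\}.$$
By Lemma A.1.1, the infimum of $\delta^2(\theta)$ over $\sigma'$ is of order $\sigma^8\rho^6/s^7=s/(p\rho^2)$. Theorem 2.1.1 and (12) give the claim. ∎

*Proof of Corollary 2.3.2.* Put $M=pr^{4+2\alpha}$, and choose $\theta$ with $s^{4+2\alpha}=M\rho^4$. If $s\le1/2$, then $p\rho^4\ge1$ and so $s\ge r$. In all cases, therefore, $s\ge r/2$. Lemma A.2.1 gives
$$N(\theta)\sim\delta^{-2}(\theta)\sim p\rho^2/s^{1+2\alpha}.$$
By Theorem 2.1.1 and (12), this is the order of $n^*$. If $M\le1$, then $\rho\sim1$ and $s\sim M^{1/(4+2\alpha)}$. If $M\ge1$, then $s\sim1$ and $\rho^2\sim M^{-1/2}$. In each case we obtain the smaller of the two stated terms. ∎

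## A Approximations in the scalar model

### A.1 Logit and probit

**Lemma A.1.1.** *If $\sigma\le1$ and $\gamma:=\sigma^2/s^2\le2$, then*
$$\inf_{0<\sigma'\le1}H^2(Q_{G_{\sigma'},\theta},Q_{L_\sigma,\theta})\sim s\rho^6\gamma^4 .$$

*Proof.* A logistic variable of unit variance has the law of $\sqrt V\,w$, with $V$ independent of $w$ (Andrews and Mallows, 1974). Here $V$ is not constant, has mean $1$, and has all moments. Put $W=(1+\gamma V)^{-1/2}$ and $t=\rho z/s$. Under $Q_{L_\sigma,\theta}$,
$$\mathbb P[y=1\mid z]=\mathbb E_W\Phi(tW).$$
For the probit link, the same formula holds with $W$ replaced by the constant $(1+\sigma'^2/s^2)^{-1/2}$.

*Upper bound.* Choose $\sigma'$ so that this constant equals $m:=\mathbb EW$. Jensen's inequality gives $\sigma'\le\sigma$. Let $W'=W\wedge m$. In the Taylor expansion around $m$, the linear term has mean zero, so
$$|\mathbb E_W\Phi(tW)-\Phi(tm)|\le|t|^3\,\mathbb E_W[(W-m)^2\phi(tW')].$$
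For either label, the two conditional probabilities sum to at least $\mathbb E_W\Phi(-|t|W')$. By Cauchy–Schwarz and $\phi(x)^2/\Phi(-|x|)\lesssim e^{-x^2/4}$,
$$H^2\lesssim\mathbb E\big[(W-m)^4\,t^6e^{-t^2W'^2/4}\big].$$
Given $W$, the mean of $t^6e^{-t^2W'^2/4}$ is at most a constant times
$$\min\{(\rho/s)^6,\ (s/\rho)W'^{-7}\}\lesssim s\rho^6W'^{-7}.$$
The bound follows from $|W-m|\le\gamma(1+V)/2$ and $W'^{-2}\le3+2V$.

*Lower bound.* Let $\psi_1(x)=\sqrt{\pi/2}\,x$ and $\psi_3(x)=\sqrt{\pi/2}\,(3x-x^3)$. These are Hermite polynomials, normalized so that $\mathbb E[\psi_k(w)\,\mathrm{sign}(w)]=1$. Hence
$$\mathbb E\big[\psi_k(w)(2\Phi(\tau w)-1)\big]=\big(\tau/\sqrt{1+\tau^2}\big)^k .$$
For $k=1,3$, define
$$f_k(z,y)=y\,\psi_k(z/s)\,\frac{\phi(z/s)}{s\,\phi(z)}.$$
Since $\phi(z/s)\le\phi(z)$, we have $\mathbb Ef_k^2\lesssim1/s$ under any link.

Under the logistic link, $\mathbb Ef_k=\mathbb E\zeta^k$ with $\zeta=\rho(1+\rho^2+\gamma V)^{-1/2}$. Under any probit link, $\mathbb Ef_k=\zeta_0^k$ for a constant $\zeta_0\in[0,1]$. By (2),
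$$\mathbb E\zeta^3-(\mathbb E\zeta)^3\le|\mathbb E\zeta^3-\zeta_0^3|+3|\mathbb E\zeta-\zeta_0|\lesssim H/\sqrt s .$$
The left side equals $\mathbb E[(\zeta-\mathbb E\zeta)^2(\zeta+2\mathbb E\zeta)]$, which is at least $2\,\mathbb E\zeta\operatorname{Var}\zeta$. On bounded ranges of $V$, we have $\zeta\gtrsim\rho$ and $|d\zeta/dV|\gtrsim\rho\gamma$. As $V$ is not constant, $\mathbb E\zeta\operatorname{Var}\zeta\gtrsim\rho^3\gamma^2$. ∎

### A.2 The margin example

**Lemma A.2.1.** *For the links of Corollary 2.3.2 and $s\ge r/2$, with constants depending on $\alpha$,*
$$\omega(\theta)\sim s^{1+2\alpha},\qquad\delta^2(\theta)\sim r^{4+2\alpha}\rho^2/s^3 .$$

*Proof.* Both links take values in $[1/4,3/4]$, where $h^2(a,b)\sim(a-b)^2$.

The increment $F_0(u+\theta)-F_0(u-\theta)$ is $\gtrsim\theta^\alpha$ for $|u|\le\theta/2$ and $\lesssim\theta^\alpha$ for $|u|\le2\theta$. For larger $|u|$ it is $\lesssim\theta|u|^{\alpha-1}$. Since $\alpha<1/2$, integration gives $\omega_{F_0}(\theta)\sim\theta^{1+2\alpha}$. Moreover, $\omega_{F_1}(\theta)\lesssim\omega_{F_0}(\theta)+\int(F_0-F_1)^2$, and this integral is of order $r^{1+2\alpha}$. This proves the first claim.

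With $t=\rho z/s$, the two regression functions differ by
$$\frac{\phi(t)}{2s}\int_0^ru^\alpha\sinh(tu/s)\,e^{-u^2/(2s^2)}\,du .$$
As $u/s\le2$, its absolute value lies between $c$ and $Ce^{2|t|}$ times $r^{2+\alpha}s^{-2}|t|\phi(t)$. Both $\mathbb E[t^2\phi(t)^2]$ and $\mathbb E[t^2\phi(t)^2e^{4|t|}]$ are of order $\min\{\rho^2/s^2,\ s/\rho\}\sim s\rho^2$. This proves the second claim. ∎
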